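# Technical Note—A Note on the Size of Extended Formulations for Knapsack Polytopes

Claude

*Autonomous unpublished manuscript*

For a zero-one problem with $n$ variables, a fixed number of nonnegative constraints and $W$ resource states, dynamic programming describes the integer hull by $O(nW)$ inequalities in additional variables. We prove that this is nearly optimal in the worst case. For every $\varepsilon>0$ and large $W$, linear formulations need $(nW)^{1-\varepsilon}$ inequalities whenever $n$ lies between a sufficiently large power of $\log W$ and $W$. For larger $n$ the worst-case size is $(n+W^2)^{1\pm\varepsilon}$. Semidefinite formulations need size $W^{1-\varepsilon}$ once $\log n$ exceeds a sufficiently large multiple of $\sqrt{\log W}$. The proofs use no complexity hypothesis and rest on a class of inequalities with unit coefficients studied by Padberg.

LET $a_0,a_1,\dots,a_n$ be nonnegative integer vectors with $m$ components, and put

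$$P_I=\operatorname{conv}\Big\{x\in\{0,1\}^n \,\Big|\, \sum_j a_jx_j\le a_0\Big\},\qquad W=\prod_{i=1}^m(a_{0i}+1). \tag{1}$$

Padberg [12] obtains facets of $P_I$ by sequentially lifting the inequalities

$$\sum_{j\in N'}x_j\le\pi_0, \tag{2}$$

where $|N'|>\pi_0$, every $\pi_0$ columns from $N'$ fit together, and no $\pi_0+1$ of them do. His note ends on the length of a complete description, for which he quotes the bound $2^{n-1}$. That bound concerns the inequalities needed to cut out the zero-one points; a zero-one polytope may have nearly $n!$ facets [4]. Here we ask how short a complete description of $P_I$ can be when additional variables are allowed.

The *extension complexity* $\operatorname{xc}(Q)$ of a polyhedron $Q$ is the least number of inequalities in a linear system whose solution set projects onto $Q$. Equations are not counted, and coefficients are arbitrary reals. We define $\operatorname{sxc}(Q)$ likewise as the least order of a linear matrix inequality. Bellman's recursion [2], written as a flow problem [10], gives $\operatorname{xc}(P_I)\le 2nW$. The strongest lower bound known to us is that of reference 13, which gives $2^{\Omega(n)}$ with $W=2^{O(n)}$, hence $W^c$ for some $c>0$. The following theorem determines the exponent.

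**THEOREM.** *For every $m$ and $\varepsilon>0$ there is a constant $C$ such that the following statements hold for every $a_0$.*

*(i) Let $F=n+W\min\{n,W\}$. If $n\ge C+(\log W)^C$, then*

$$F^{1-\varepsilon}\le\max_{a_1,\dots,a_n}\operatorname{xc}(P_I)\le F^{1+\varepsilon}.$$

*(ii) If $W\ge C$ and $n\ge\exp(C\sqrt{\log W})$, then $\operatorname{sxc}(P_I)\ge W^{1-\varepsilon}$ for some $a_1,\dots,a_n$.*

We first reduce the lower bounds to a question about inequalities of the form (2). We then give two constructions, one for $n\ge W^\delta$ and one for smaller $n$.

A *choice problem* consists of $k\ge2$ groups of items. Each item carries a vector in $\mathbb Z^D$ whose entries have absolute value at most $H$. A *solution* selects one item from each group so that the selected vectors sum to zero. Let $X$ be the set of solutions, regarded as zero-one vectors. A set $N'$ of items is *free* if it contains no solution, so that (2) is valid for $X$ with $\pi_0=k-1$. Denote by $\operatorname{lin}(X)$ and $\operatorname{sdp}(X)$ the least sizes of a linear and a semidefinite system whose projection contains $X$ and satisfies the weaker inequalities

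$$\sum_{j\in N'}x_j\le k-\tfrac12\qquad\text{for all free }N'. \tag{3}$$

Put $\sigma=(k+1)2^k$ and $\beta=2kH+1$. The choice problem *fits* $(n,W)$ if it has fewer than $n$ items and

$$\sigma\le W^{1/m},\qquad \sigma\beta^{D+m}\le W. \tag{4}$$

**Lemma 1.** *If a choice problem fits $(n,W)$, its items can be given nonnegative integer columns $a_j\le b$, for some $b\le a_0$, so that $X$ is the set of zero-one solutions of $\sum a_jx_j=b$, and every zero-one solution of $\sum a_jx_j\le b$ selects at most $k$ items. Moreover, some polytope (1) has $\operatorname{xc}(P_I)\ge\operatorname{lin}(X)$ and $\operatorname{sxc}(P_I)\ge\operatorname{sdp}(X)$.*

*Proof.* Let row 1 have the largest capacity. By (4) we can distribute the $D$ coordinates among the rows, $D_i$ of them to row $i$, so that $\sigma\beta^{D_1}\le a_{01}+1$ and $\beta^{D_i}\le a_{0i}+1$ for $i>1$. Add $H$ to every entry of every item, and read the entries assigned to a row as the digits of a number in base $\beta$. Form $b$ in the same way from digits equal to $kH$. In row 1, add $(2^k+2^{g-1})\beta^{D_1}$ to each item of group $g$, and add $(\sigma-1)\beta^{D_1}$ to $b_1$.

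Any $k+1$ items exceed $b_1$, and with at most $k$ items no digit produces a carry. Equality in row 1 therefore requires the selected numbers $2^{g-1}$ to sum to $2^k-1$ modulo $2^k$. A sum of at most $k$ powers of two has $k$ binary ones only if there are $k$ distinct powers. Thus each group is used once, and the remaining digits say that the vectors sum to zero.

Finally, adjoin a column $a_0-b$ and pad with zero columns. Fixing the new variable at one, fixing the padding variables at zero and making all rows tight gives $\operatorname{conv}X$. These equations cost nothing. ∎

A *test* of norm $K\ge1$ is a random pair consisting of a free set $N'$ and a function $\nu:X\to[-K,K]$ such that, for every $x\in X$ and every item $j$ selected by $x$,

$$\mathrm E\,\nu(x)=1,\qquad \mathrm E\big[\nu(x)\mathbf 1\{j\in N'\}\big]=1. \tag{5}$$

Under the signed weight $\nu$, every solution thus appears to lie inside a free set. If $f(x)$ is the slack of (3), then

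$$0\le f(x)\le k,\qquad \mathrm E[\nu(x)f(x)]=-\tfrac12. \tag{6}$$

We use the factorization theorem [16] in the following form (see reference 3). If the projection of a linear system with $r-1$ inequalities contains $X$, there are $r$ nonnegative functions on $X$ of which the slack of every inequality valid for the projection is a nonnegative combination. For a semidefinite system of order $r-1$, these slacks have the form $\operatorname{tr}(AB_x)$. Here $A$ and $B_x$ are positive semidefinite of order $r$, $A$ depends only on the inequality, and $B_x$ only on $x$.

Call a nonempty set $B\subseteq X$ *safe* if, with probability at least $1-|X|^{-4}$, the average of $\nu$ over $B$ is at least $-1/(16k)$.

**Lemma 2.** *If every subset of $X$ with at least $s\ge1$ elements contains a safe set, then*

$$\operatorname{lin}(X)+1\ge \frac{|X|}{50k^2K^2s}.$$

*Proof.* Let $r=\operatorname{lin}(X)+1$. We may assume $r\le|X|$. Each of the $r$ functions in the factorization is a nonnegative combination of the indicators of at most $|X|$ nested sets. Hence $f=\sum_B\alpha_B\mathbf 1_B$ for a fixed family of sets $B$ and random coefficients $\alpha_B\ge0$, with $\sum_B\alpha_B|B|\le k|X|$.

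Call $B$ small if $|B|<16kKs$. By nesting, the small sets together cover at most $16kKsr$ points. Their contribution to $\sum_x\nu(x)f(x)$ is therefore at least $-16k^2K^2sr$.

Partition every other $B$ into safe sets and a remainder of fewer than $s$ points. At most $|X|^3$ safe sets occur. So, except with probability $1/|X|$, the average of $\nu$ over each such $B$ is at least $-1/(8k)$, and these sets contribute at least $-|X|/8$. In the exceptional event the whole sum is at least $-kK|X|$. Taking expectations and using (6),

$$|X|/2\le 16k^2K^2sr+|X|/8+kK,$$

which implies the claim. ∎

The first construction needs a bound on character sums. The point is that, for a fixed alphabet, a large enough prime makes the rate of decay as fast as we please. Write $\omega=\exp(2\pi\mathrm i/p)$.

**Lemma 3.** *Given integers $R,T\ge2$, there is an $L$ with the following property for every prime $p>L$. Let $\mu$ be a probability distribution on $A_1\times\dots\times A_d$, where $A_j\subseteq\mathbb F_p^{h_j}$ and $|A_j|\le R$. If no point has probability above $2^{-d}$, then for uniformly random $y$,*

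$$\mathrm E\,\Big|\sum_v\mu(v)\omega^{y\cdot v}\Big|^{2L}\le 2^{-(T-1)d}.$$

*Proof.* Take $L\ge T$ and define $\alpha\in(1,2]$ by $1/\alpha=1-T/(2L)$. We claim that, for large $L$, every function $g$ on a single factor satisfies

$$\mathrm E\,\Big|\sum_v g(v)\omega^{y\cdot v}\Big|^{2L}\le 2\Big(\sum_v|g(v)|^\alpha\Big)^{2L/\alpha}. \tag{7}$$

Expanding the power shows that replacing $g$ by $|g|$ does not decrease the left side. We may thus take $g$ to be a probability distribution. The left side is then the probability that two independent sums of $L$ samples from $g$ coincide. By Jensen's inequality, the right side is at least $2^{1-T\operatorname{ent}(g)}$, where $\operatorname{ent}$ is entropy in bits. This proves (7) when $\operatorname{ent}(g)\le1/T$.

Otherwise two points each have probability at least some $\eta=\eta(R,T)>0$. Each sample is then, with probability $2\eta$, a fair choice between these two points. Given that $l\le L<p$ samples are of this kind, no value of the sum has probability above $(l+1)^{-1/2}$. Since $\mathrm E\,(l+1)^{-1}\le1/(2\eta L)$, the left side of (7) is at most $(2\eta L)^{-1/2}$. For large $L$ this is below $R^{-T}$, and (7) follows.

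Since $\alpha\le2L$, Minkowski's inequality lets us apply (7) to one factor at a time. This gives (7) on the product, with $2^d$ in place of 2. Finally,

$$\Big(\sum_v\mu(v)^\alpha\Big)^{2L/\alpha}\le2^{-d(\alpha-1)2L/\alpha}=2^{-Td}.\qquad∎$$

**Proposition 1.** *Fix $m$ and $\varepsilon,\delta>0$. If $W$ is large and $W^\delta\le n\le W$, then some choice problem fitting $(n,W)$ has $\operatorname{lin}(X)\ge(nW)^{1-\varepsilon}$. Its number of groups depends only on $\delta$.*

*Proof.* Put $w=\lfloor1/\delta\rfloor+1$, $k=3w$ and $H=qk^w$, where the constant $q$ is chosen at the end. Let $D$ be the largest integer allowed by (4), and let $d\le D$ be the largest integer with $k\beta^d<n$. Then $\beta^{D+d}$ is at least a constant times $nW$. For large $W$ we have $d\le D\le wd$, so we can write $D=h_1+\dots+h_d$ with $1\le h_j\le w$.

Group $i$ has one item for each $u\in\{-q,\dots,q\}^d$, with vector

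$$v_i(u)=\big(u_j\,i^{e}\big)_{1\le j\le d,\ 0\le e<h_j}.$$

This problem fits $(n,W)$. Its solutions are the arrays $(u_{ij})$ with

$$\sum_{i=1}^k i^eu_{ij}=0\qquad(1\le j\le d,\ 0\le e<h_j). \tag{8}$$

For fixed $j$, the left sides of (8) take at most $(qk^w+1)^{h_j}$ joint values on $\{0,\dots,q\}^k$. Taking differences within a largest fiber gives

$$|X|\ge\prod_j q^{k-h_j}k^{-wh_j}. \tag{9}$$

We now define the test. Apply Lemma 3 with $R=(2q+1)^k$ and $T\ge2+4\log_2R$, and fix a prime $p>\max\{L,k,2q\}$. Choose $y\in\mathbb F_p^D$ uniformly, and independently choose $t\in\mathbb F_p^k$ uniformly subject to $\sum t_i=1$. Give item $u$ of group $i$ the residue $y\cdot v_i(u)+t_i$, and let $N'$ consist of the items with residue zero. The residues $z_1,\dots,z_k$ of a solution sum to one, so $N'$ is free.

Call $c\in\mathbb F_p^k$ *short* if it has at most $w$ nonzero entries, and put

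$$\nu(x)=\sum_{c\text{ short}}\omega^{c\cdot z}.$$

This is real and bounded by $K=p^k$. For fixed $x$, the vector $z$ is uniform subject to $\sum z_i=1$, so $\mathrm E\,\omega^{c\cdot z}=0$ unless all entries of $c$ are equal. Since $w+1<k$ and $\mathbf 1\{z_i=0\}=p^{-1}\sum_{e\in\mathbb F_p}\omega^{ez_i}$, both equations in (5) follow.

Next let $B\subseteq X$ have at least

$$s=1+2^{kd}\prod_j(2q+1)^{k-2h_j-1} \tag{10}$$

elements. For a solution with vectors $v_1,\dots,v_k$, write $V_c=\sum c_iv_i \pmod p$. Whenever some $V_c$ is nonconstant on the current set but takes one value on more than a fraction $2^{-d}$ of it, pass to the subset where it takes that value. Each step enlarges the linear space $\mathcal C$ of those $c$ for which $V_c$ is constant. We therefore stop after at most $k$ steps, at a set $B'$ with

$$|B'|>\prod_j(2q+1)^{k-2h_j-1}. \tag{11}$$

We claim that the short vectors of $\mathcal C$ form a subspace. Otherwise there are short $c,c'\in\mathcal C$ whose sum is not short. Let $J_2$ be the support of $c'$, let $J_1$ be the rest of the support of $c$, and let $J_0$ contain the remaining indices. Then $J_1$ and $J_2$ are nonempty, $|J_1|+|J_2|>w$, and $|J_0|\ge w$.

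For fixed $j$, the following three families of linear forms, indexed by $e<h_j$, are constant on $B'$ modulo $p$:

$$\sum_i i^eu_{ij},\qquad \sum_i c_i\,i^eu_{ij},\qquad \sum_i c'_i\,i^eu_{ij}.$$

Their matrix is block triangular with respect to $J_0,J_1,J_2$. Its diagonal blocks are Vandermonde matrices with nonzero column factors. Its rank is therefore at least

$$h_j+\min\{h_j,|J_1|\}+\min\{h_j,|J_2|\}\ge2h_j+1.$$

As $p>2q$, the vector $(u_{1j},\dots,u_{kj})$ takes at most $(2q+1)^{k-2h_j-1}$ values on $B'$. This contradicts (11) and proves the claim.

The terms of $\nu$ with $c\in\mathcal C$ thus form a character sum over a subspace, which is nonnegative. For $c\notin\mathcal C$, Lemma 3 applies to the distribution of $V_c$ on $B'$, and $c\cdot z=y\cdot V_c+c\cdot t$. Hence all the other terms have averages of modulus at most $1/(16kK)$ over $B'$, except with probability

$$K(16kK)^{2L}2^{-(T-1)d}.$$

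For large $d$ this is at most $R^{-4d}\le|X|^{-4}$, so $B'$ is safe.

By (9) and (10), $|X|/s\ge(\beta/\kappa)^{D+d}$ for a constant $\kappa$ depending only on $w$. Choose $q$ so large that $\kappa\le\beta^{\varepsilon/2}$. Since $k$ and $K$ are constants, Lemma 2 completes the proof. ∎

For smaller $n$ only the factor $W$ matters. We use the following result of Grigoriev [7] and Schoenebeck [14], in which $\chi_S(z)=\prod_{i\in S}z_i$. There are an integer $\Delta$ and a $\gamma>0$ such that, for all large $M$, some system of $\Delta M$ equations $\chi_S(z)=\pm1$ with $|S|=3$ has no solution $z\in\{-1,1\}^M$, and yet there is a function $\psi=\sum_S\psi_S\chi_S$ with these properties:

- $\psi_\emptyset=1$, and $|\psi_S|\le1$ for all $S$;
- for each equation, $\psi_S$ equals its right-hand side;
- $\mathrm E[\psi g^2]\ge0$ for every polynomial $g$ of degree at most $\gamma M$, with $z$ uniform.

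In the next proof, the use of points on a sphere to enforce consistency follows reference 1. The linear bound follows the method of references 6 and 8, and the semidefinite bound adapts that of reference 9.

**Proposition 2.** *Fix $m$ and $\varepsilon>0$. There is a $C$ such that the following hold for large $W$. If $n\ge(\log W)^C$, some choice problem fitting $(n,W)$ has $\operatorname{lin}(X)\ge W^{1-\varepsilon}$. If $n\ge\exp(C\sqrt{\log W})$, some choice problem fitting $(n,W)$ has $\operatorname{sdp}(X)\ge W^{1-\varepsilon}$.*

*Proof.* It suffices to obtain the exponent $1-6\varepsilon$ for small $\varepsilon$. Put $e=\lceil2/\varepsilon\rceil$ and $c=\lceil4/(\varepsilon\gamma)\rceil$. Take $q=\lceil(\log W)^{4/\varepsilon}\rceil$ for the first assertion and $q=\lceil\exp\sqrt{\log W}\rceil$ for the second. Some sphere about the origin contains a set $\Sigma$ of $R\ge q^{e-2}/e$ points of $\{0,\dots,q-1\}^e$. Put $k=(\Delta+1)M$, $D=eM$ and $H=kq$, with $M$ as large as (4) allows. Then $M\to\infty$, and for large $W$,

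$$W^{1-3\varepsilon}\le R^M\le W,\qquad q\le R^\varepsilon.$$

Choose sets $S_1,\dots,S_M\subseteq\{1,\dots,M\}$ of size at most $c$ such that

$$\Big|\bigcup_{i\in I}S_i\Big|\ge(1-\varepsilon)M\quad\text{whenever }|I|\ge\gamma M/2. \tag{12}$$

Such sets exist, since $c$ independent samples per set fail with probability at most $4^M(1-\varepsilon)^{c\gamma M/2}<1$.

Divide the $D$ coordinates into $M$ blocks of length $e$. Each of the $\Delta M$ equations has a group, which *reads* the blocks in the sets $S_i$ of its three variables. Its items are all the ways of placing points of $\Sigma$ in those blocks, with zeros elsewhere. Each block $j$ also has a group, whose items place $-\lambda_j\xi$ in that block for $\xi\in\Sigma$. Here $\lambda_j$ is the number of equation groups reading the block.

By strict convexity, a selection sums to zero exactly when all groups agree on every block. We may therefore identify $X$ with $\Sigma^M$. There are at most $kq^{3ce}$ items, so the problem fits $(n,W)$ for suitable $C$.

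Let $u_i(x)$ be the restriction of $x$ to $S_i$. Choose independent random signs $y_{i,u}$, one for each $i$ and each possible value $u$ of $u_i$, and put $z_i(x)=y_{i,u_i(x)}$. Let $N'$ contain all block items and those equation items whose signs satisfy their equation. Then $N'$ is free, and $\nu(x)=\psi(z(x))$ gives a test of norm $K=2^M$.

*The linear bound.* Let $|B|\ge s=R^{2\varepsilon M}+1$. Choose a maximal set $I$ such that $(u_i)_{i\in I}$ takes one value on at least a fraction $R^{-\varepsilon|I|}$ of $B$, and let $B'$ be the part of $B$ where it does. Then $|B'|>R^{\varepsilon M}$, so (12) gives $|I|<\gamma M/2$.

For nonempty $J$ disjoint from $I$, let $g_J(y)$ be the average of $\chi_J(z(x))$ over $B'$. This is a polynomial of degree $|J|$ in the signs. By maximality of $I$, its coefficients are at most $q^{-|J|}$. They are nonnegative and sum to one, so $\|g_J\|_2\le q^{-|J|/2}$.

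Bonami's inequality (reference 11, Theorem 9.21) states that $\|g\|_L\le L^{(\deg g)/2}\|g\|_2$ for $L\ge2$. Take $L=\lceil5\log_2|X|\rceil$, so that $q\ge16M^2L$. By Markov's inequality, except with probability $2^M2^{-L}\le|X|^{-4}$,

$$|g_J|\le(2M)^{-|J|}\quad\text{for all such }J. \tag{13}$$

The average of $\nu$ over $B'$ equals $\Psi_\emptyset+\sum_{J\ne\emptyset}\Psi_Jg_J$, where $\Psi_J=\sum_{S\subseteq I}\psi_{S\cup J}\chi_S(z)$ is constant on $B'$. The indicator of an event involving at most $\gamma M$ of the $z_i$ is its own square, so it has nonnegative inner product with $\psi$. Applying this to the events that prescribe $(z_i)_{i\in I}$ and $\chi_J$ gives $|\Psi_J|\le\Psi_\emptyset$ for $|J|\le\gamma M/2$. Under (13) the average is therefore at least

$$\Psi_\emptyset\Big(2-\big(1+\tfrac1{2M}\big)^M\Big)-2^M(2M)^{-\gamma M/2}\ge-\frac1{16k}.$$

Thus $B'$ is safe, and Lemma 2 gives $\operatorname{lin}(X)\ge|X|^{1-3\varepsilon}$.

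*The semidefinite bound.* Write $f(x)=\operatorname{tr}(A_yB_x)$ with matrices of order $r\le\operatorname{sdp}(X)+1$. We may assume $r\le|X|$. After restricting to the range of $\sum B_x$ and changing basis, $\sum B_x$ is the identity. Then $\operatorname{tr}A_y\le k|X|$.

At least half the solutions belong to $X_1=\{x\mid\operatorname{tr}B_x\le2r/|X|\}$. Put

$$\Phi(y)=\sum_{x\in X_1}\nu(x)B_x,\qquad \eta=\frac1{16k}.$$

The eigenvalues of $\Phi$ lie in $[-K,K]$, and (6) gives $\mathrm E\operatorname{tr}(A_y\Phi)\le-|X|/4$. Hence $\Phi$ has an eigenvalue at most $-2\eta$ with probability at least $2\eta/K$.

Let $G=(K\cdot\mathrm{Id}-\Phi)^l$ and $Z=\mathrm E\operatorname{tr}G^2$. Then $Z\ge(2\eta/K)(K+2\eta)^{2l}$, whereas the eigenvalues of $\Phi$ above $-\eta$ contribute at most $r(K+\eta)^{2l}$ to $Z$. For some $l=O\big((K/\eta)\log(rK/\eta)\big)$ this contribution is at most $\eta Z/(4K)$. Consequently,

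$$\mathrm E\operatorname{tr}(G^2\Phi)\le-\eta Z/2. \tag{14}$$

The matrix $G$ is a multilinear polynomial of degree at most $lM$ in the signs. Since $M\le\sqrt{\log W}/e$, we have $lM+1\le q$.

Let $G_x$ be the part of $G$ whose monomials contain more than $\gamma M$ of the signs $y_{i,u_i(x)}$. A given monomial occurs in $G_x$ for at most

$$(lM+1)^MR^{\varepsilon M}\le|X|^{2\varepsilon}$$

solutions $x$. Indeed, once we know for each $i$ which sign of the monomial, if any, is $y_{i,u_i(x)}$, condition (12) leaves at most $\varepsilon M$ blocks of $x$ undetermined. With $\|U\|_x^2=\mathrm E\operatorname{tr}(UB_xU)$, orthogonality of the monomials now gives

$$\sum_{x\in X_1}\|G_x\|_x^2\le2r|X|^{2\varepsilon-1}Z,\qquad \sum_{x\in X_1}\|G\|_x^2\le Z.$$

When the signs other than $z(x)$ are fixed, $\operatorname{tr}\big((G-G_x)B_x(G-G_x)\big)$ is a sum of squares of polynomials of degree at most $\gamma M$ in $z(x)$. Its expectation against $\nu(x)$ is thus nonnegative. Since $G_x$ and $G-G_x$ are orthogonal, it follows that

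$$\mathrm E\big[\nu(x)\operatorname{tr}(GB_xG)\big]\ge-3K\|G\|_x\|G_x\|_x.$$

Sum over $X_1$, apply the Cauchy–Schwarz inequality, and compare with (14). We obtain $r\ge\eta^2|X|^{1-2\varepsilon}/(72K^2)$, and hence $\operatorname{sdp}(X)\ge|X|^{1-3\varepsilon}$. ∎

*Proof of the theorem.* Part (ii) follows from Lemma 1 and Proposition 2. For the lower bound in (i), use Proposition 2 when $n\le W^\varepsilon$ and Proposition 1 when $W^\varepsilon\le n\le W$. When $n>W$, use either the instance with $W$ variables, padded with zero columns, or the $n$-cube, which needs more than $n$ inequalities. Rescaling $\varepsilon$ gives the stated bound.

The upper bound needs proof only for $n>W$. Zero columns require only their bounds, and columns that do not fit may be discarded. Give the dynamic programming network one stage for each remaining distinct column $a$, with an arc for each feasible number of copies. At most $W/j$ nonzero vectors satisfy $ja\le a_0$, so there are $O(W^2\log W)$ arcs. For each $a$, the flow determines linearly the corresponding average of the vectors $(1,\dots,1,0,\dots,0)$ that record the number of copies taken.

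As in reference 5, join this average to the variables of type $a$ by a sorting network. Each comparator, with inputs $u,v$ and outputs $u',v'$, is written as

$$u'+v'=u+v,\qquad u'\ge u,\qquad u'\ge v.$$

Every feasible zero-one point extends to a solution of this system. Conversely, the input of a comparator is a convex combination of its output and the transposed output. Since $P_I$ is invariant under permutations of equal columns, every solution projects into $P_I$. The total size is $O(W^2\log W+n\log^2n)$. ∎

The lower bounds used no inequalities other than (3). The next corollary shows that Padberg's class alone can be nearly as costly to impose as the entire hull.

**Corollary 1.** *For every $\delta>0$ there is a $\pi_0$ with the following property. Given $\varepsilon>0$, large $W$ and $W^\delta\le n\le W$, some problem with two constraints and at most $n$ variables has $\operatorname{xc}(P_I)=O(nW)$, while $\operatorname{xc}(Q)\ge(nW)^{1-\varepsilon}$ for every polyhedron $Q$ with $P_I\subseteq Q$ that lies in the unit cube and satisfies all inequalities (2) with right-hand side $\pi_0$. Here $W$ bounds, up to a constant, the number of reachable states rather than the product in (1).*

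*Proof.* Take the numbers $a_j\le b<W$ from Proposition 1 and Lemma 1 with $m=1$, and consider

$$\sum_j(kb+a_j)x_j\le k^2b+b,\qquad \sum_j(kb-a_j)x_j\le k^2b-b.$$

Any $k-1$ items fit, no $k+1$ items fit, and $k$ items fit exactly when they form a solution. Thus every free set with at least $k$ items gives an inequality (2) with $\pi_0=k-1$. For smaller free sets, (3) follows from the bounds on the variables. Hence $\operatorname{xc}(Q)\ge\operatorname{lin}(X)$. A state of the dynamic program is determined by $\sum x_j$ and $\sum a_jx_j$, so only $O(k^2W)$ states are reachable. ∎

Lifting coefficients are nonnegative. The conclusion therefore persists if each inequality (2) is replaced by any one of its sequentially lifted facets.

Van Vyve and Wolsey [15] asked how small an approximate formulation of the knapsack polytope can be. The slack of one half in (3) gives a lower bound here too.

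**Corollary 2.** *For every $\varepsilon>0$ there is a $C$ such that, if $0<\tau\le1/C$ and $(\log(1/\tau))^C\le n\le1/\tau$, some problem with one constraint and at most $n$ variables has $\operatorname{xc}(Q)\ge(n/\tau)^{1-\varepsilon}$ whenever $P_I\subseteq Q\subseteq(1+\tau)P_I$.*

*Proof.* Apply the propositions with $W=\lfloor1/(4\tau)\rfloor$ and $\min\{n,W\}$ in place of $n$, and use the constraint $\sum a_jx_j\le b$ of Lemma 1. At most $k$ items fit, so

$$\sum_{j\in N'}x_j+\sum_ja_jx_j\le k-1+b$$

is valid for $P_I$ whenever $N'$ is free. Since $\tau(k-1+b)\le1/2$, the points of $Q$ with $\sum a_jx_j=b$ satisfy (3). ∎

*Example.* The way in which congruences produce inequalities (2) can be seen in the system

$$\sum_{j=1}^7(20+j)x_j\le70,\qquad\sum_{j=1}^7(20-j)x_j\le50.$$

Any two items fit, and three fit exactly when their indices sum to 10. Three indices congruent to 1 modulo 3 cannot do so, which gives $x_1+x_4+x_7\le2$. Lifting $x_3$ first, and then the other variables, yields the facet

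$$x_1+x_3+x_4+x_7\le2.$$

Lifting $x_6$ first yields $x_1+x_4+x_6+x_7\le2$ instead. Proposition 1 uses congruences of this kind, with an independent multiplier for every digit of the weights.

## NOTES

1. Related work is listed under "Additional References." Lower bounds for knapsack polytopes in terms of $n$, preceding reference 13, follow from references 17, 20 and 23. Reference 22 uses inner products modulo an integer to construct polytopes whose extension complexity is nearly their number of vertices. Inequalities of the type (7) on discrete cubes are studied in reference 19.
2. For algorithms, the corresponding lower bounds are conditional. Time $O((n+W)^{2-\varepsilon})$ is excluded by the min-plus convolution hypothesis [18, 21], and time $W^{1-\varepsilon}2^{o(n)}$ by the strong exponential time hypothesis [1]. The theorem concerns formulations that serve all objective functions at once. It gives no lower bound on running time.
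3. We have not determined the exponent for $n$ between $\log W$ and $(\log W)^C$. Nor have we decided whether semidefinite formulations can save the factor $n$.

## ADDITIONAL REFERENCES

17. D. Avis and H. R. Tiwary, "On the Extension Complexity of Combinatorial Polytopes," *Math. Programming* **153,** 95–115 (2015).
18. M. Cygan, M. Mucha, K. Węgrzycki, and M. Włodarczyk, "On Problems Equivalent to (min,+)-Convolution," *ACM Trans. Algorithms* **15** (2019).
19. J. de Dios Pont, R. Greenfeld, P. Ivanisvili, and J. Madrid, "Additive Energies on Discrete Cubes," *Discrete Analysis* (2023).
20. M. Göös, R. Jain, and T. Watson, "Extension Complexity of Independent Set Polytopes," *SIAM J. Comput.* **47,** 241–269 (2018).
21. M. Künnemann, R. Paturi, and S. Schneider, "On the Fine-Grained Complexity of One-Dimensional Dynamic Programming," *Proc. 44th ICALP* (2017).
22. M. Kwan, L. Sauermann, and Y. Zhao, "Extension Complexity of Low-Dimensional Polytopes," *Trans. Amer. Math. Soc.* **375,** 4209–4250 (2022).
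23. S. Pokutta and M. Van Vyve, "A Note on the Extension Complexity of the Knapsack Polytope," *Operations Research Letters* **41,** 347–350 (2013).
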